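\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{\large\bf A sharp moment condition for evolution systems of measures
of Lipschitz hybrid stochastic systems with delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract}\quad
This paper determines which moment bounds on the values $u(t)$ of a
non-autonomous hybrid stochastic system with bounded delay guarantee an
evolution system of measures. The coefficients are globally Lipschitz and
bounded at the origin. For a nondecreasing unbounded function $\psi$, we
assume that $\E\psi(|u(t)|)$ is bounded for one initial datum, uniformly in
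the initial and final times. We first prove that an evolution system of
measures exists if $\int^\infty dx/(\psi(x)\,x\log x)<\infty$. Whenever this
integral diverges, we then construct an affine system in $\R^3$, with two
modes, a constant delay and smooth bounded coefficients, which satisfies the
moment bound and has no evolution system of measures. Thus a moment of order
$(\log\log)^p$ suffices for $p>1$ but not for $p=1$. Among systems with bounded
diffusion coefficient, such examples exist exactly when $b\rho e^{a\rho}>1/e$,
where $\rho$ bounds the delay and $a$, $b$ bound the Lipschitz constants of the
drift in the present and the delayed state. For periodic systems, boundedness
in probability of one solution is always enough.

\medskip
{\bf Keywords.} Non-autonomous; Markovian switching; Delay; Evolution system
of measures; Tightness; Counterexample.

\section{Introduction}

For stochastic differential equations without delay, one solution that is
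bounded in probability yields an invariant measure in the autonomous case and
a periodic measure in the periodic case \cite[Chapter 3]{Kh}. For general
time-dependent coefficients these are replaced by the evolution systems of
measures of Da Prato and R\"ockner, which the Krylov--Bogolyubov method produces
from tightness as the initial time tends to $-\infty$ \cite{DR}. For
infinite-dimensional lattice systems see \cite{WCT,LLPlat}.

With a delay, the state is the segment $u_t$ of the solution, and it is the
segments that must be tight. Li, Lin and Pu \cite[Corollary 2.3]{LLP} proved
that a non-autonomous hybrid system with Lipschitz coefficients has an
evolution system of measures if, for one initial datum, the segments are both
bounded and equicontinuous in probability, uniformly in the initial time.
Lyapunov estimates, however, usually control only the values $u(t)$. The
classical passage from values to segments, which goes back to It\^o and Nisio
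\cite{IN}, uses polynomial moments. For the systems of \cite{LLP}, a second
moment and the Burkholder--Davis--Gundy inequality suffice. Other results, for
autonomous equations, use the structure of the drift \cite{EGS,BS}. The closest
to ours is that of van den Bosch, van Gaans and Verduyn Lunel \cite{BGV}. They
deduce tightness of the segments from their boundedness in probability. They
also deduce the latter from boundedness in probability of the values, for a
class of equations whose drift satisfies a one-sided bound.

Here we find how far the criterion of \cite{LLP} can be reduced to a moment
condition on the values, under the Lipschitz and growth assumptions of that
paper alone. The equicontinuity condition can be omitted, as in \cite{BGV}. We
show that the remaining condition follows from a bound on $\E\psi(|u(t)|)$,
uniform in the initial and final times, provided that
\begin{equation}\label{I}
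I(\psi):=\int_e^\infty\frac{dx}{\psi(x)\,x\log x}
\end{equation}
is finite (Theorem \ref{Tex}). Our main result is that this cannot be improved.
For every $\psi$ with $I(\psi)=\infty$ there is an affine system with a constant
delay which satisfies the moment bound and has no evolution system of measures
at all (Theorem \ref{Tno}). In particular, the criterion that holds without
delay is false with delay. We also show that boundedness in probability of the
values does suffice in three cases: for periodic systems (Theorem \ref{Tper}),
for systems with bounded diffusion coefficient and $b\rho e^{a\rho}\le1/e$
(Theorem \ref{Tsmall}), and for systems whose delay comes from discrete-time
observations (Theorem \ref{Tobs}). Here $a$, $b$ and $\rho$ are the constants
introduced below. The constant $1/e$ is optimal as well (Corollary \ref{Ciff}).

We use the setting of \cite{LLP}. Let $\rho>0$ and
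$C_\rho=C([-\rho,0],\R^n)$, with the maximum norm $\|\cdot\|_\rho$. We write
$|\cdot|$ for the Euclidean and Hilbert--Schmidt norms, $\|\cdot\|$ for the
operator norm of a matrix, and $\N=\{1,2,\dots\}$. A filtered probability space
$(\Omega,\mathcal F,\{\mathcal F_t\}_{t\in\R},P)$ carries an $m$-dimensional
Wiener process $W$ and an independent right-continuous irreducible Markov chain
$r$ on a finite set $S$. Consider
\begin{equation}\label{eq}
\begin{split}
du(t)&=f\big(t,r(t),u(t),u(t-\rho_0(t))\big)\,dt\\
&\quad+g\big(t,r(t),u(t),u(t-\rho_0(t))\big)\,dW(t),\qquad t>s,
\end{split}
\end{equation}
with $u_s=\xi\in C_\rho$ and $r(s)=j\in S$, where $u_t(\tau)=u(t+\tau)$ for
$-\rho\le\tau\le0$. The functions $\rho_0:\R\to[0,\rho]$, $f$ and $g$ are Borel
measurable, and we make two assumptions.

\medskip
$(A_0)$ There are constants $a\ge0$, $b>0$ and $L\ge0$ such that, for all
values of the arguments,
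\begin{align*}
|f(t,j,x,y)-f(t,j,x',y')|&\le a|x-x'|+b|y-y'|,\\
|g(t,j,x,y)-g(t,j,x',y')|&\le L(|x-x'|+|y-y'|).
\end{align*}

$(A_1)$ $K:=\sup_{t\in\R,\,j\in S}\big(|f(t,j,0,0)|+|g(t,j,0,0)|\big)<\infty$.

\medskip
Then \eqref{eq} has a unique solution $u(t,s,\xi,j)$, with segments
$u_t(s,\xi,j)$; see \cite{MY}. We call a nondecreasing unbounded function
$\psi:[0,\infty)\to[1,\infty)$ a \emph{gauge}. The moment condition to be
studied is the following.

\medskip
$(M_\psi)$ There is a pair $(\xi,j)\in C_\rho\times S$ such that
\[
M:=\sup_{-\infty<s\le t<\infty}\E\,\psi\big(|u(t,s,\xi,j)|\big)<\infty .
\]

A family of random variables is bounded in probability if and only if it has
bounded $\psi$-moments for some gauge. For $\psi(x)=(\log\log(e^e+x))^p$ with
$p>0$, the integral \eqref{I} is finite exactly when $p>1$.

Section 2 contains the existence theorems and Section 3 the counterexample.
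Section 4 treats small delays and discrete-time observations.

\section{Existence}

Put $H=C_\rho\times S$. The pair $(u_t,r(t))$ is a Markov process in $H$, and
its transition operators $P_{s,t}$ are Feller. We denote their duals by
$P^*_{s,t}$. An \emph{evolution system of measures} is a family
$\{\mu_t\}_{t\in\R}$ of probability measures on $H$ such that
$P^*_{s,t}\mu_s=\mu_t$ for all $s\le t$.

The substitution $x=\exp(e^y)$ gives
$I(\psi)=\int_0^\infty dy/\psi(\exp(e^y))$. The integrand is monotone, so for
any $c>0$ and $\alpha>1$,
\begin{equation}\label{series}
I(\psi)<\infty\quad\Longleftrightarrow\quad
\sum_{i\ge0}\frac1{\psi(\exp(c\alpha^i))}<\infty .
\end{equation}

For a solution $u=u(\cdot,s,\xi,j)$, $t\ge s$ and $x\ge1$, define
\[
X(t)=1+\|u_t\|_\rho,\qquad
V_x(t)=\frac1\rho\int_t^{t+\rho}\one_{\{|u(\tau)|\ge x\}}\,d\tau,
\]
\[
G(t)=1+\frac1{X(t)}\sup_{t\le t_1<t_2\le t+\rho}
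\frac{|u(t_2)-u(t_1)|}{((t_2-t_1)/\rho)^{1/4}} .
\]
Note that $G(t)$ is $\mathcal F_{t+\rho}$-measurable. Part (ii) of the first
lemma says that a segment which is large only on a short set of times is much
smaller than the preceding segment.

\begin{lem}\label{Lstep}
Suppose $(A_0)$--$(A_1)$ hold. There is a constant $C_0\ge1$, independent of
$s$, $\xi$ and $j$, such that the following hold for all $t\ge s$.

{\rm(i)} $\E[G(t)\mid\mathcal F_t]\le C_0$, and $X(t')\le G(t)X(t)$ for
$t\le t'\le t+\rho$.

{\rm(ii)} If $x\ge1$ and $X(t+\rho)\ge4x$, then
$X(t+\rho)\le2G(t)V_x(t)^{1/4}X(t)$.

{\rm(iii)} For $R,\epsilon>0$ there is a compact set
$\mathcal C\subset C_\rho$, independent of $t,s,\xi,j$, with
$P\{u_{t+\rho}\notin\mathcal C\}\le P\{X(t)>R\}+\epsilon$.
\end{lem}

\begin{proof}
(i). At time $\tau$, both coefficients of \eqref{eq} are bounded by a constant
multiple of $X(\tau)$. The Burkholder--Davis--Gundy and Gronwall inequalities,
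conditionally on $\mathcal F_t$, give
$\E[\sup_{t\le\tau\le t+\rho}X(\tau)^8\mid\mathcal F_t]\le CX(t)^8$, and then
\[
\E\big[|u(t_2)-u(t_1)|^8\mid\mathcal F_t\big]\le CX(t)^8|t_2-t_1|^4,
\qquad t_1,t_2\in[t,t+\rho].
\]
Since $1/4<3/8$, Kolmogorov's continuity theorem bounds
$\E[G(t)\mid\mathcal F_t]$. The second claim follows from
$|u(t')|\le|u(t)|+(G(t)-1)X(t)$.

(ii). Write $X'=X(t+\rho)$, and choose $t^*\in[t,t+\rho]$ with
$|u(t^*)|=X'-1\ge3X'/4$. Put $\delta=(X'/(2G(t)X(t)))^4$, so that
$\delta\le1/16$ by (i). If $\tau\in[t,t+\rho]$ and $|\tau-t^*|\le\delta\rho$,
then $|u(\tau)-u(t^*)|\le X'/2$, and hence $|u(\tau)|\ge X'/4\ge x$. Thus
$V_x(t)\ge\delta$, which is the claim.

(iii). By (i), $P\{G(t)>C_0/\epsilon\}\le\epsilon$. If $X(t)\le R$ and
$G(t)\le C_0/\epsilon$, then $u_{t+\rho}$ lies in a fixed closed ball of the
H\"older space $C^{1/4}$. This ball is compact in $C_\rho$.
\end{proof}

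The next lemma removes the equicontinuity condition from
\cite[Corollary 2.3]{LLP}. Its autonomous counterpart is in \cite{BGV}.

\begin{lem}\label{Lkb}
Suppose $(A_0)$--$(A_1)$ hold, and that for some $(\xi,j)\in H$ and every
$t\in\R$,
\begin{equation}\label{seg}
\lim_{R\to\infty}\limsup_{s\to-\infty}P\{\|u_t(s,\xi,j)\|_\rho>R\}=0 .
\end{equation}
Then \eqref{eq} has an evolution system of measures.
\end{lem}

\begin{proof}
Every finite family of probability measures on $H$ is tight. Hence
\eqref{seg} and Lemma \ref{Lstep}(iii) show that the sequence
$\{P^*_{-k,-l}\delta_{(\xi,j)}\}_{k\ge l}$ is tight for each $l\in\N$. Along a
diagonal subsequence it converges weakly to a probability measure $\nu_l$, for
all $l$ at once. The Feller property gives $P^*_{-l',-l}\nu_{l'}=\nu_l$ for
$l'\ge l$. So $\mu_t=P^*_{-l,t}\nu_l$ does not depend on $l\ge-t$, and it is an
evolution system of measures.
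\end{proof}

\begin{thm}\label{Tex}
Suppose $(A_0)$--$(A_1)$ hold, and $(M_\psi)$ holds for a gauge with
$I(\psi)<\infty$. Then, for the pair $(\xi,j)$ in $(M_\psi)$,
\[
\lim_{R\to\infty}\ \sup_{s\le t}P\{\|u_t(s,\xi,j)\|_\rho>R\}=0,
\]
and \eqref{eq} has an evolution system of measures.
\end{thm}

\begin{proof}
Fix $s\le t$, $R\ge12$ and $\Lambda\ge2$. Let $N=\lfloor(t-s)/\rho\rfloor$. For
$0\le k\le N$ put $t_k=t-k\rho$, $X_k=X(t_k)$ and $G_k=G(t_k)$. Since
$s\le t_N\le s+\rho$, Lemma \ref{Lstep}(i) gives
$P\{X_N>R\}\le C_0(1+\|\xi\|_\rho)/R$.

On the event $E=\{X_0>R,\ X_N\le R\}$, the index
\[
\kappa=\min\{k:\ X_k\le Re^k\}
\]
satisfies $1\le\kappa\le N$. For each integer $i\ge0$ with $2^i\le N$, set
\[
\Delta_i=\{k\in\N:2^{i-1}<k\le2^i\},\qquad x_i=\frac R{12}\exp(2^{i-1}),
\]
\[
\overline V_i=\frac1{|\Delta_i|}\sum_{k\in\Delta_i}V_{x_i}(t_k),\qquad
\Pi_i=\prod_{k=1}^{\min(N,2^{i+1})}(2G_k).
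\]
Condition $(M_\psi)$ and successive conditioning give, respectively,
\begin{equation}\label{means}
\E\overline V_i\le\frac M{\psi(x_i)},\qquad \E\Pi_i\le(2C_0)^{2^{i+1}} .
\end{equation}

Suppose that $E$ occurs and $2^i\le\kappa<2^{i+1}$. For $k\in\Delta_i$ we have
$k-1<\kappa$, so $X_{k-1}>Re^{k-1}\ge4x_i$. We bound $X_{k-1}/X_k$ by Lemma
\ref{Lstep}(ii) for these $k$, and by Lemma \ref{Lstep}(i) for the other
$k\le\kappa$. The inequality of arithmetic and geometric means, together with
$\overline V_i\le1$ and $|\Delta_i|\ge2^{i-1}$, then gives
\[
R<X_0\le X_\kappa\,\Pi_i\prod_{k\in\Delta_i}V_{x_i}(t_k)^{1/4}
\le R\exp(2^{i+1})\,\Pi_i\,\overline V_i^{\,2^{i-3}} .
\]
Therefore $\Pi_i>(2C_0\Lambda)^{2^{i+1}}$ or
$\overline V_i>(2eC_0\Lambda)^{-16}$. By \eqref{means} and Markov's inequality,
\[
P\{X(t)>R\}\le\frac{C_0(1+\|\xi\|_\rho)}R+\sum_{i\ge0}\Lambda^{-2^{i+1}}
+(2eC_0\Lambda)^{16}\sum_{i\ge0}\frac M{\psi\big(\frac R{12}\exp(2^{i-1})\big)} .
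\]
The right-hand side does not depend on $s$ or $t$. By \eqref{series} and
dominated convergence, its last series tends to zero as $R\to\infty$. Letting
first $R\to\infty$ and then $\Lambda\to\infty$ proves the first assertion. The
second follows from Lemma \ref{Lkb}.
\end{proof}

For periodic systems one may average over the final time, and then no condition
on the gauge is needed.

\begin{thm}\label{Tper}
Suppose $(A_0)$--$(A_1)$ hold and $f$, $g$, $\rho_0$ are $\varpi$-periodic in
$t$. Suppose that, for some $s\in\R$ and $(\xi,j)\in H$,
\[
\pi(x):=\limsup_{T\to\infty}\frac1T\int_s^{s+T}P\{|u(\tau,s,\xi,j)|\ge x\}\,d\tau
\longrightarrow0\quad\text{as }x\to\infty .
\]
Then \eqref{eq} has a $\varpi$-periodic evolution system of measures. If $f$,
$g$ and $\rho_0$ do not depend on $t$, it has an invariant measure.
\end{thm}

\begin{proof}
Fix $x\ge1$ and $0<\epsilon<1$. In this proof $X_k$, $G_k$ and $V_k$ denote the
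values of $X$, $G$ and $V_x$ at time $s+k\rho$. Put $Y_k=\log^+(X_k/(4x))$. Then
\[
Y_{k+1}-Y_k\le\log(2G_k)-\tfrac14\log(1/\epsilon)\,
\one_{\{X_{k+1}>4x,\ V_k\le\epsilon\}} .
\]
This is clear if $X_{k+1}\le4x$, and otherwise it follows from Lemma
\ref{Lstep}(ii). Sum over $k$, take expectations, and use $Y_k\ge0$ and
$P\{V_k>\epsilon\}\le\E V_k/\epsilon$. This gives
\[
\limsup_{N\to\infty}\frac1N\sum_{k=0}^NP\{X_k>4x\}
\le\frac{4\log(2C_0)}{\log(1/\epsilon)}+\frac{\pi(x)}\epsilon .
\]
Since $\epsilon$ is arbitrary, the left-hand side tends to zero as
$x\to\infty$.

For $l\in\N$ with $l\varpi\ge\rho$, let $k(l)=\lfloor l\varpi/\rho\rfloor-1$.
By Lemma \ref{Lstep}(i),
\[
P\{X(s+l\varpi-\rho)>R^2\}\le P\{X_{k(l)}>R\}+C_0/R .
\]
Each $k$ equals $k(l)$ for at most $1+\rho/\varpi$ values of $l$. Hence Lemma
\ref{Lstep}(iii) shows that the measures
$N^{-1}\sum_{l=1}^NP^*_{s,s+l\varpi}\delta_{(\xi,j)}$ form a tight sequence. By
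periodicity and the Feller property, any limit point $\nu$ satisfies
$P^*_{s,s+\varpi}\nu=\nu$. The required family is
$\mu_t=P^*_{s+l\varpi,t}\nu$, where $l$ is any integer with $s+l\varpi\le t$.
In the autonomous case, $\varpi^{-1}\int_0^\varpi\mu_t\,dt$ is invariant.
\end{proof}

\section{Nonexistence of evolution systems of measures}

We now show that the condition $I(\psi)<\infty$ in Theorem \ref{Tex} cannot be
weakened. Until Theorem \ref{Tno} we take $\rho=1$ and assume $be^a>1/e$.

The example is assembled from solutions $U_i$ of one homogeneous linear delay
equation in $\R^3$. The first coordinate of $U_i$ grows exponentially for a time
of order $2^i$ and is then brought to zero. At its peak it starts a train of
narrow spikes in the third coordinate, one per unit of time, which lasts until
time $0$. Each spike produces a narrower one, so the train is occasionally
renewed through a plateau in the second coordinate. At any fixed time only
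three of the $U_i$ can contribute to the solution, whereas all of them can
contribute to its segment on $[-1,0]$. Each $U_i$ is switched on by a jump of
the Markov chain in a short interval.

Fix $0<\epsilon<1$ such that $b'=b-4\epsilon$ satisfies $b'e^a>1/e$. Fix a
smooth nondecreasing function $\vartheta$ which equals $0$ on $(-\infty,0]$ and
$1$ on $[1,\infty)$, and put
\[
\phi(t)=\vartheta(3t)\,\vartheta(3-3t).
\]
Then $\phi$ vanishes outside $(0,1)$, equals $1$ on $[\frac13,\frac23]$, and
satisfies $\int|\phi'|=2$. We write $C_b^\infty$ for the smooth functions on
$\R$ that are bounded together with each of their derivatives.

\begin{lem}\label{Lzero}
There are $T_0>0$ and a smooth function $\omega:\R\to[0,1]$, vanishing outside
$(0,T_0)$, such that the solution of
\[
z'(t)=-\omega(t)\big(az(t)+b'z(t-1)\big),\qquad z=1\ \text{on }(-\infty,0],
\]
vanishes on $[T_0,\infty)$.
\end{lem}

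\begin{proof}
For $T\ge0$, let $z^T$ be the solution with
$\omega(t)=\vartheta(t)\vartheta(T-t)$, and let $z^\infty$ be the solution with
$\omega=\vartheta$. For $t\ge1$, the function $y(t)=e^{at}z^\infty(t)$ satisfies
$y'(t)=-b'e^ay(t-1)$. If $p>1/e$, every solution of $y'(t)=-py(t-1)$ has
arbitrarily large zeros \cite[Chapter 2]{GL}. Hence $z^\infty$ has a first zero
$T_1>0$.

Take $T=T_1+1$. Then $z^T=z^\infty$ on $(-\infty,T_1]$, so $z^T(t-1)\ge0$ for
$t\le T$. Thus $z^T(t)\exp(a\int_0^t\omega)$ is nonincreasing on $[T_1,T]$, and
$z^T(T)\le0$. The map $T\mapsto z^T(T)$ is continuous and equals $1$ at $T=0$.
It therefore has a zero $T_0>0$, and $z^{T_0}$ is constant after $T_0$.
\end{proof}

We next fix the times of renewal and the positions of the spikes. For $k\in\N$,
let $2^{d(k)}$ be the largest power of $2$ dividing $k$, and put
\[
l(k)=\begin{cases}2d(k)+1,& k/2^{d(k)}\equiv1\pmod4,\\
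2d(k)+2,& k/2^{d(k)}\equiv3\pmod4.\end{cases}
\]
For even $i\ge2$, let
\[
\mathcal K_i=\{k\in\N:\ \lfloor\log_2k\rfloor+d(k)=i\}.
\]
These sets are pairwise disjoint. For $k\in\mathcal K_i$, let $k'$ be the
largest element of $\mathcal K_i\cup\{0\}$ that is smaller than $k$.

\begin{lem}\label{Lsched}
{\rm(i)} The largest element of $\mathcal K_i$ is $2^{i+1}-1$.

{\rm(ii)} If $k_1\ne k_2$ belong to $\bigcup_i\mathcal K_i$ and
$l(k_1)=l(k_2)$, then the intervals $(k_1',k_1)$ and $(k_2',k_2)$ are disjoint.

{\rm(iii)} $\sum_{k\in\mathcal K_i}(k-k')\,l(k)^2\le C2^i$ for an absolute
constant $C$.
\end{lem}

\begin{proof}
The elements of $\mathcal K_i$ with $d(k)=d$ are the odd multiples of $2^d$ in
$[2^{i-d},2^{i-d+1})$. For $d<i/2$ they run from $2^{i-d}+2^d$ to
$2^{i-d+1}-2^d$ in steps of $2^{d+1}$. For $d=i/2$ the only one is
$2^d=2^{i-d+1}-2^d$, and for $d>i/2$ there are none. This proves (i). It also
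shows that there are at most $2^{i-2d}$ such elements, and that
\begin{equation}\label{gap}
k-k'\le3\cdot2^{d(k)} .
\end{equation}
If $l(k_1)=l(k_2)$, then $d(k_1)=d(k_2)=d$ and $4\cdot2^d$ divides $k_1-k_2$. So
(ii) follows from \eqref{gap}. The sum in (iii) is at most
$3\cdot2^i\sum_{d\ge0}2^{-d}(2d+2)^2$.
\end{proof}

Below, $e_1=(1,0,0)^T$, and superscripts $1,2,3$ on vectors denote coordinates.

\begin{lem}\label{Lcons}
There are an even integer $Q\ge4$, a constant $c>0$, and $3\times3$ matrix
functions $A,B\in C_b^\infty$ with $\|A(t)\|\le a$ and $\|B(t)\|\le b$, with the
following property. For $i\in Q\N$, put $\sigma_i=-3\cdot2^{i+Q}$. Then there
are smooth functions $U_i:\R\to\R^3$, $i\in Q\N$, such that:

{\rm(i)} $U_i=e_1$ on $(-\infty,\sigma_i+2]$, $A(t)e_1=B(t)e_1=0$ for
$t\in[\sigma_i,\sigma_i+2]$, and
\begin{equation}\label{hom}
U_i'(t)=A(t)U_i(t)+B(t)U_i(t-1),\qquad t\ge\sigma_i .
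\end{equation}

{\rm(ii)} For each $p\in\{1,2,3\}$, the sets
$\{t>\sigma_i:U_i^p(t)\ne0\}$, $i\in Q\N$, are pairwise disjoint.

{\rm(iii)} $\sup_t|U_i(t)|\le\exp(c2^i)$, and $U_i^3(\theta_i)\ge\exp(2^i)$ for
some $\theta_i\in(-1,0)$.
\end{lem}

\begin{proof}
\emph{Step 1: cut-off functions and constants.}
For $l\in\N$, let $J_l=(2^{-l},2^{1-l})$, let $c_l$ be its midpoint, and let
$\delta_l=4^{-l}/40$. For integers $0\le\nu<9\cdot2^l$, define
\[
\chi_{l,\nu}(t)=\vartheta\Big(\frac{2^{-l-1}-|t-c_l|}{\delta_l}-\nu\Big),
\qquad \vartheta_l(t)=\vartheta\Big(\frac{t-c_l}{\delta_l}\Big).
\]
Each $\chi_{l,\nu}$ vanishes outside $J_l$. It equals $1$ for
$|t-c_l|\le2^{-l-2}$, and so it is smooth. Moreover,
\begin{equation}\label{flat}
\chi_{l,\nu-1}=1\ \text{on }\operatorname{supp}\chi_{l,\nu}\quad(\nu\ge1),
\qquad\chi_{l,\nu}=1\ \text{on }\operatorname{supp}\vartheta_l' .
\end{equation}
The derivatives of order $p$ of these functions are bounded by
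$\|\vartheta^{(p)}\|_\infty\delta_l^{-p}$. Put
$\eta_l=\epsilon(\delta_l)^l/\|\vartheta'\|_\infty\in(0,1)$. Then
\begin{equation}\label{eta}
\eta_l|\chi_{l,\nu}'|\le\epsilon,\qquad\eta_l|\vartheta_l'|\le\epsilon,\qquad
\sum_{l\ge1}\eta_l\delta_l^{-p}<\infty\quad\text{for every }p .
\end{equation}
Write $N_k=3(k-k')$. By \eqref{gap}, $3\le N_k\le9\cdot2^{l(k)}$. Since
$\log(1/\eta_l)=O(l^2)$, Lemma \ref{Lsched}(iii) gives a constant $C_1$ such
that
\begin{equation}\label{loss}
\prod_{k\in\mathcal K_i}\eta_{l(k)}^{N_k+1}\ge\exp(-C_12^i)
\quad\text{for all even }i\ge2 .
\end{equation}
Let $\gamma=\log(1+b'\int\phi)>0$. Choose an even $Q\ge4$ with
\begin{equation}\label{Q}
\gamma2^Q\ge C_1+1,\qquad3\cdot2^Q\ge T_0+4 .
\end{equation}
From now on, $i$ ranges over $Q\N$ and $k$ over $\bigcup_{i\in Q\N}\mathcal K_i$.
We call $k$ \emph{initial} if it is the largest element of its set
$\mathcal K_i$.

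\emph{Step 2: the first coordinate.}
Put
\[
D_i=(\sigma_i,-3\cdot2^i),\qquad\tau_i=-3(2^{i+1}-1),\qquad
\Theta_i=\exp(\gamma2^{i+Q}).
\]
The intervals $D_i$ are pairwise disjoint. With $\omega$ and $z$ from Lemma
\ref{Lzero}, let
\[
a_i(t)=-a\,\omega(t-\tau_i),\qquad
b_i(t)=b'\sum_{\nu=1}^{2^{i+Q}}\phi(t-\sigma_i-2\nu)-b'\omega(t-\tau_i).
\]
The translates of $\phi$ vanish after time $1-2^{i+Q}\le\tau_i-1$, and
\eqref{Q} gives $\tau_i+T_0\le-3\cdot2^i-1$. Hence $|a_i|\le a$, $|b_i|\le b'$,
and both functions vanish outside $(\sigma_i+2,-3\cdot2^i)$.

Let $z_i$ solve $z_i'(t)=a_i(t)z_i(t)+b_i(t)z_i(t-1)$, with $z_i=1$ on
$(-\infty,\sigma_i+2]$. By induction, $z_i=e^{\gamma\nu}$ on
$[\sigma_i+2\nu+1,\sigma_i+2\nu+2]$ for $\nu\le2^{i+Q}$. Thus $z_i$ increases to
$\Theta_i$, and $z_i(t)=\Theta_iz(t-\tau_i)$ for $t\ge\tau_i-1$. In particular,
\begin{equation}\label{zi}
z_i=\Theta_i\ \text{on }[\tau_i-1,\tau_i],\qquad
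z_i=0\ \text{on }[-3\cdot2^i-1,\infty),\qquad|z_i|\le\Theta_i\max|z| .
\end{equation}

\emph{Step 3: the other two coordinates.}
In formulas involving $k$ we write $l=l(k)$. Define heights by $h_k=\Theta_i$
for the initial element of $\mathcal K_i$, and by $h_{k'}=h_k\eta_l^{N_k+1}$
whenever $k'\ne0$. Define the \emph{spikes} and \emph{plateaus}
\begin{align*}
w_{k,\nu}(t)&=h_k\eta_l^{\nu+1}\chi_{l,\nu}(t+3k-\nu),&&0\le\nu<N_k,\\
v_{k'}(t)&=h_{k'}\big(\vartheta_l(t+3k'+2)-\vartheta_l(t+3k')\big),&&k'\ne0 .
\end{align*}
This gives one plateau $v_k$ for each non-initial $k$. It equals $h_k$ on
$[-3k-1,-3k]$ and vanishes outside $(-3k-2,-3k+1)$. So no two plateaus are
nonzero at the same time. The spike $w_{k,\nu}$ vanishes outside
\[
-3k+\nu+J_l\subset(-3k,-3k').
\]
The sets $-3k+\nu+J_l$ are pairwise disjoint, by Lemma \ref{Lsched}(ii) and
because the $J_l$ are disjoint subsets of $(0,1)$. So no two spikes are nonzero
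at the same time. Set
\[
U_i^1=z_i,\qquad U_i^2=\sum_{k\in\mathcal K_i,\ k'\ne0}v_{k'},\qquad
U_i^3=\sum_{k\in\mathcal K_i}\sum_{\nu=0}^{N_k-1}w_{k,\nu}.
\]
This proves (ii) for $p=2,3$. For $p=1$ it follows from \eqref{zi} and the
disjointness of the $D_i$.

All spikes and plateaus of $U_i$ are bounded by $\Theta_i$, which gives the
upper bound in (iii). For the smallest $k\in\mathcal K_i$ we have $k'=0$, and
$w_{k,N_k-1}$ takes the value $h_k\eta_l^{N_k}$ at $\theta_i=-1+c_l$. By
\eqref{loss} and \eqref{Q}, this value is at least
$\Theta_i\exp(-C_12^i)\ge\exp(2^i)$. This proves (iii).

\emph{Step 4: the coefficients.}
The definitions, \eqref{flat} and \eqref{zi} give
\begin{equation}\label{links}
\begin{aligned}
\tfrac d{dt}w_{k,0}(t)&=\eta_l\chi_{l,0}'(t+3k)\,z_i(t-1)
&&(k\text{ initial in }\mathcal K_i),\\
\tfrac d{dt}w_{k,0}(t)&=\eta_l\chi_{l,0}'(t+3k)\,v_k(t-1)
&&(k\text{ not initial}),\\
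\tfrac d{dt}w_{k,\nu}(t)&=\eta_l\chi_{l,\nu}'(t+3k-\nu)\,w_{k,\nu-1}(t-1)
&&(1\le\nu<N_k),\\
\tfrac d{dt}v_{k'}(t)&=\eta_l^3\vartheta_l'(t+3k'+2)\,w_{k,N_k-3}(t-1)\\
&\quad-\eta_l\vartheta_l'(t+3k')\,w_{k,N_k-1}(t-1)&&(k'\ne0).
\end{aligned}
\end{equation}
Accordingly, let $A_{11}=\sum_ia_i$ and $B_{11}=\sum_ib_i$, and let
\begin{align*}
B_{31}(t)&=\sum_{k\text{ initial}}\eta_l\chi_{l,0}'(t+3k),\qquad
B_{32}(t)=\sum_{k\text{ not initial}}\eta_l\chi_{l,0}'(t+3k),\\
B_{33}(t)&=\sum_k\sum_{\nu=1}^{N_k-1}\eta_l\chi_{l,\nu}'(t+3k-\nu),\\
B_{23}(t)&=\sum_{k:\,k'\ne0}
\big(\eta_l^3\vartheta_l'(t+3k'+2)-\eta_l\vartheta_l'(t+3k')\big).
\end{align*}
All other entries of $A$ and $B$ are zero.

In each entry, at most one term is nonzero at any given time. By \eqref{eta},
$\|A\|\le a$ and $\|B\|\le b'+4\epsilon=b$. Clearly
$A_{11},B_{11}\in C_b^\infty$. In each of the other four entries, the terms with
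a fixed $l$ lie in different unit intervals. Their sum is therefore smooth, with
derivative of order $p$ bounded by
$\|\vartheta^{(p+1)}\|_\infty\eta_l\delta_l^{-p-1}$. These bounds are summable
in $l$, so $B\in C_b^\infty$.

The first two claims in (i) are immediate from the construction, and it remains
to check \eqref{hom}. Suppose a term of $B_{32}$, $B_{33}$ or $B_{23}$ is nonzero
at $t$. Then the plateau or spike that it multiplies in \eqref{links} is nonzero
at $t-1$, so all other plateaus, or all other spikes respectively, vanish at
$t-1$. Hence the contribution of this term to $B(t)U_i(t-1)$ is the
corresponding product in \eqref{links} if $k\in\mathcal K_i$, and is zero
otherwise.

Next, a term of $A_{11}$, $B_{11}$ or $B_{31}$ that belongs to an index
$i'\ne i$ vanishes outside $D_{i'}$. If it is nonzero at some $t\ge\sigma_i$,
then $t>-3\cdot2^i$, and $z_i(t)=z_i(t-1)=0$ by \eqref{zi}. So such terms
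contribute nothing either. Equation \eqref{hom} now follows from \eqref{links}
and the equation for $z_i$.
\end{proof}

\begin{thm}\label{Tno}
Let $a\ge0$ and $b,\rho>0$ satisfy $b\rho e^{a\rho}>1/e$, and let $\psi$ be a
gauge with $I(\psi)=\infty$. Let $r$ be the chain on $S=\{1,2\}$ with both
transition rates equal to $1/\rho$. There are $3\times3$ matrix functions
$A,B\in C_b^\infty$ with $\|A(t)\|\le a$ and $\|B(t)\|\le b$, and a scalar
function $\beta\in C_b^\infty$, such that the system
\begin{equation}\label{ex}
du(t)=\big(A(t)u(t)+B(t)u(t-\rho)+\beta(t)\one_{\{r(t)=2\}}e_1\big)\,dt
\end{equation}
has the following properties.

{\rm(i)} It satisfies $(A_0)$, $(A_1)$ and $(M_\psi)$, the last with
$(\xi,j)=(0,1)$.

{\rm(ii)} For every $R>0$,
\[
\lim_{s\to-\infty}\ \sup_{(\xi,j)\in H}P\{\|u_0(s,\xi,j)\|_\rho\le R\}=0 .
\]

{\rm(iii)} It has no evolution system of measures.
\end{thm}

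\begin{proof}
A rescaling of time replaces $(a,b,\rho)$ by $(a\rho,b\rho,1)$, so we may assume
$\rho=1$. The jump times of $r$ then form a Poisson process of rate $1$. Take
$A$, $B$, $Q$, $c$ and $U_i$ from Lemma \ref{Lcons}, and put
\[
q_i=\frac1{\psi(3\exp(c2^i))}\in(0,1],\qquad
\mathcal I=\{i\in Q\N:\ q_i\ge i^{-2}\}.
\]
By \eqref{series}, $\sum_{i\in Q\N}q_i=\infty$, and hence
$\sum_{i\in\mathcal I}q_i=\infty$. Define
\[
\phi_i(t)=e^{-i}\phi\Big(\frac{t-\sigma_i}{q_i}\Big),\qquad
\beta=\sum_{i\in\mathcal I}\phi_i' .
\]
The $\phi_i$ have disjoint supports, and $e^{-i}i^{2p}$ is bounded in $i$ for
every $p$. Thus $\beta\in C_b^\infty$, and $(A_0)$--$(A_1)$ hold.

For an initial time $s$, let
\[
Z_i(t)=\int_s^{\max(s,t)}\phi_i'(\tau)\one_{\{r(\tau)=2\}}\,d\tau .
\]
Then $|Z_i|\le2e^{-i}\le1$. The process $Z_i$ vanishes for
$t\le\max(s,\sigma_i)$, and it equals a random constant $\zeta_i$ for
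$t\ge\sigma_i+1$. Only finitely many $Z_i$ are not identically zero. We claim
that
\begin{equation}\label{rep}
u(t,s,\xi,j)=\bar u(t)+\sum_{i\in\mathcal I}Z_i(t)U_i(t),
\end{equation}
where $\bar u$ is the deterministic solution of \eqref{ex} with $\beta=0$ and
$\bar u_s=\xi$. By linearity, it suffices to check that $Z_iU_i$ solves
\eqref{ex} with $\phi_i'$ in place of $\beta$. Before $\sigma_i$ this is
trivial. On $[\sigma_i,\sigma_i+2]$ it follows from $U_i(t)=U_i(t-1)=e_1$ and
$Ae_1=Be_1=0$. After $\sigma_i+2$ we have $Z_i(t)=Z_i(t-1)=\zeta_i$, and it
follows from \eqref{hom}.

(i). Let $\xi=0$ and $j=1$, so that $\bar u=0$. Let $F_i$ be the event that $r$
jumps in $[\sigma_i,\sigma_i+q_i]\cap(s,\infty)$. Then $P(F_i)\le q_i$. Suppose
that $F_i$ does not occur. If $s\le\sigma_i$, then $Z_i$ is either $0$ or
$\phi_i$. If $s>\sigma_i$, then $Z_i=0$, because $r(s)=1$. In both cases
$|Z_iU_i|\le1$ at all times. On $F_i$ we still have $|Z_iU_i|\le\exp(c2^i)$.

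Fix $t\ge s$. By Lemma \ref{Lcons}(ii), there is a nonrandom set $\mathcal I_t$
of at most three indices outside which $Z_i(t)U_i(t)=0$. Therefore
\[
\E\psi(|u(t,s,0,1)|)\le\psi(3)+\sum_{i\in\mathcal I_t}P(F_i)\,
\psi\big(3\exp(c2^i)\big)\le\psi(3)+3 .
\]

(ii). Let $(\xi,j)\in H$ be arbitrary, and put
\[
\mathcal I(s,R)=\{i\in\mathcal I:\ \sigma_i\ge s,\ \exp(2^i-i)>2R\}.
\]
For $i\in\mathcal I(s,R)$, formula \eqref{rep} and Lemma \ref{Lcons}(ii)--(iii)
give
\[
u^3(\theta_i)=\bar u^3(\theta_i)+\zeta_iU_i^3(\theta_i).
\]
In particular, the event $E_i=\{|u^3(\theta_i)|\le R\}$ belongs to
$\mathcal F_{\sigma_i+1}$.

Condition on $\mathcal F_{\sigma_i}$. With probability $e^{-q_i}\ge q_i/9$, the
chain does not jump in $[\sigma_i,\sigma_i+q_i]$, and then $\zeta_i=0$. With
probability $\frac13q_ie^{-q_i}\ge q_i/9$, it jumps exactly once in this
interval and does so in the middle third. Then $\zeta_i=\pm e^{-i}$, with a sign
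determined by $r(\sigma_i)$. The values of $u^3(\theta_i)$ in these two cases
differ by at least $\exp(2^i-i)>2R$, so $E_i$ fails in at least one of them.
Hence $P(E_i\mid\mathcal F_{\sigma_i})\le1-q_i/9$.

The intervals $[\sigma_i,\sigma_i+1]$ are disjoint, so successive conditioning
gives
\[
P\{\|u_0(s,\xi,j)\|_\rho\le R\}\le P\Big(\bigcap_{i\in\mathcal I(s,R)}E_i\Big)
\le\prod_{i\in\mathcal I(s,R)}\Big(1-\frac{q_i}9\Big).
\]
The product does not depend on $(\xi,j)$. It tends to zero as $s\to-\infty$,
because $\sum_{i\in\mathcal I}q_i=\infty$.

(iii). If $\{\mu_t\}_{t\in\R}$ were an evolution system of measures, then for
all $s<0$,
\[
\mu_0\{(\xi,j):\|\xi\|_\rho\le R\}
=\int_HP\{\|u_0(s,\xi,j)\|_\rho\le R\}\,\mu_s(d\xi,dj).
\]
By (ii), the left-hand side is zero for every $R$. This is impossible for a
probability measure on $H$.
\end{proof}

\section{Application to small delays and discrete-time observations}

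We now apply Lemma \ref{Lkb} to two situations considered in \cite{LLP}, namely
small delays and feedback based on discrete-time observations. In both we assume
only the following condition, which is implied by $(M_\psi)$ for any gauge.

\medskip
$(M_0)$ There is a pair $(\xi,j)\in H$ such that, for each $t\in\R$, the family
$\{u(t,s,\xi,j)\}_{s\le t}$ is bounded in probability.

\medskip
The exponential weight in the next proof comes from the deterministic theory of
small delays; see \cite{Dr}.

\begin{thm}\label{Tsmall}
Suppose $(A_0)$--$(A_1)$ and $(M_0)$ hold, $g$ is bounded, and
$b\rho e^{a\rho}\le1/e$. Then \eqref{eq} has an evolution system of measures.
\end{thm}

\begin{proof}
Fix $s\le t$, and extend $u=u(\cdot,s,\xi,j)$ by the constant $\xi(-\rho)$ to
the left of $s-\rho$. For $\theta\ge0$, put
\[
y(\theta)=|u(t-\theta)|,\qquad
y^*(\theta)=\max_{\theta\le\theta'\le\theta+\rho}y(\theta'),\qquad
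\mathcal N(\theta)=\int_{\max(s,t-\theta)}^tg\,dW,
\]
where $g$ is evaluated along the solution. By Doob's inequality,
$\E\sup_{\theta\le2^i}|\mathcal N(\theta)|\le4\cdot2^{i/2}\sup|g|$. Hence
\[
Z:=\sup_{\theta\ge0}\frac{|\mathcal N(\theta)|}{1+\theta}
\le\sum_{i\ge0}2^{1-i}\sup_{\theta\le2^i}|\mathcal N(\theta)|
\]
has expectation bounded independently of $s$ and $t$. Put
$D=|u(t)|+\|\xi\|_\rho+K+Z$. Integrating \eqref{eq} backwards from $t$ gives
\begin{equation}\label{back}
y(\theta)\le D(1+\theta)+\int_0^\theta\big(ay(\tau)+by^*(\tau)\big)\,d\tau
\end{equation}
for $\theta\le t-s$. This also holds for $\theta>t-s$, where
$y(\theta)\le\|\xi\|_\rho$.

Let $\lambda=a+1/\rho$. The assumption on the delay gives
$a+be^{\lambda\rho}\le\lambda$. Consequently, the nondecreasing function
\[
Y(\theta)=D\Big(e^{\lambda\theta}+\frac{e^{\lambda\theta}-1}{a+b}\Big)
\]
satisfies
\begin{equation}\label{super}
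Y(\theta)\ge D(1+\theta)+\int_0^\theta\big(aY(\tau)+bY(\tau+\rho)\big)\,d\tau .
\end{equation}
Suppose that $\Sigma=\sup_{\theta\ge0}e^{-\lambda\theta}(y(\theta)-Y(\theta))$
is positive. The supremum is attained, since $y$ is continuous and bounded.
Inserting $y(\tau)\le Y(\tau)+\Sigma e^{\lambda\tau}$ into \eqref{back} and using
\eqref{super}, we obtain
\[
y(\theta)\le Y(\theta)+\Sigma(e^{\lambda\theta}-1)\quad\text{for all }\theta\ge0 .
\]
This fails at a point where the supremum is attained. Hence $y\le Y$, and
\[
\|u_t\|_\rho\le Y(\rho)\le C\big(|u(t)|+\|\xi\|_\rho+K+Z\big),
\]
where $C$ depends only on $a$, $b$ and $\rho$. Now $(M_0)$ implies \eqref{seg},
and Lemma \ref{Lkb} applies.
\end{proof}

Together with the previous sections, this gives a complete answer for bounded
diffusion coefficients.

\begin{cor}\label{Ciff}
Let $a\ge0$, $b,\rho>0$ and $n\ge3$, and let $\psi$ be a gauge. The following
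are equivalent.

{\rm(i)} Every system \eqref{eq} in $\R^n$ with bounded $g$ that satisfies
$(A_0)$ with these $a$ and $b$, together with $(A_1)$ and $(M_\psi)$, has an
evolution system of measures.

{\rm(ii)} $I(\psi)<\infty$ or $b\rho e^{a\rho}\le1/e$.
\end{cor}

\begin{proof}
Theorems \ref{Tex} and \ref{Tsmall} show that (ii) implies (i). If (ii) fails,
Theorem \ref{Tno} gives a counterexample to (i), after we add $n-3$ coordinates
with zero coefficients.
\end{proof}

In the control problem of \cite{LLLM} and \cite[Section 4]{LLP}, the delayed
time $t-\rho_0(t)=\lfloor t/\rho\rfloor\rho$ is the most recent observation
time. The last theorem covers this case, and also unequal observation intervals
when the observation times do not accumulate. It requires neither a small $\rho$
nor a bounded $g$.

\begin{thm}\label{Tobs}
Suppose $(A_0)$--$(A_1)$ and $(M_0)$ hold, and $t-\rho_0(t)$ takes finitely many
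values on each bounded interval. Then \eqref{eq} has an evolution system of
measures.
\end{thm}

\begin{proof}
Fix $t$, and let $s\le t-2\rho$. Let $\mathcal T$ be the finite set consisting
of $t-\rho$ and the values $\tau-\rho_0(\tau)$ for $\tau\in[t-\rho,t]$. Let
$\varsigma$ be the first $\tau\in\mathcal T$ with $|u(\tau)|>R$, and
$\varsigma=\infty$ if there is none. This is a stopping time. On
$\{\varsigma>t-\rho\}$ we have $|u(t-\rho)|\le R$, and the delayed argument is
bounded by $R$ on $[t-\rho,\min(t,\varsigma))$. The Burkholder--Davis--Gundy and
Gronwall inequalities give
\[
\E\Big[\one_{\{\varsigma>t-\rho\}}
\sup_{t-\rho\le\tau\le\min(t,\varsigma)}|u(\tau)|^2\Big]\le C(1+R^2),
\]
with $C$ independent of $s$ and $R$. Therefore
\[
P\{\|u_t\|_\rho>R^2\}\le\sum_{\tau\in\mathcal T}P\{|u(\tau,s,\xi,j)|>R\}
+\frac{C(1+R^2)}{R^4}.
\]
By $(M_0)$ this proves \eqref{seg}, and Lemma \ref{Lkb} applies.
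\end{proof}

\begin{rem}
As in \cite[Corollary 2.3]{LLP}, the conditions $(M_\psi)$ and $(M_0)$ concern a
single initial datum. We do not claim that \eqref{ex} satisfies the moment bound
for all initial data. Two cases with $I(\psi)=\infty$ are not decided here. The
first is $n\le2$ with $b\rho e^{a\rho}>1/e$. The second is
$b\rho e^{a\rho}\le1/e$ with an unbounded diffusion coefficient.
\end{rem}

\end{document}
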